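# Necessary and sufficient conditions for the strong convergence of a relaxed inertial proximal splitting algorithm for hierarchical equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the algorithm (RIPSA) of Mazgouri, Riahi and Théra when both levels of the equilibrium problem are merely monotone. Within a broad class of parameter sequences, we determine exactly which ones give strong convergence on all problems with a prescribed lower-level error bound and a locally Lipschitz upper level. The penalty error must be negligible relative to the effective Tikhonov parameter, and the ratio of the step size to that parameter must have a finite limit $\kappa$. For $\kappa=0$ the algorithm finds the usual viscosity solution. For $\kappa>0$ it finds a generally different solution, given by a primal-dual selection rule. We assume neither Fitzpatrick summability, nor square-summable steps, nor bounded iterates, and skew lower levels are covered. We also show that every solvable problem is solved, without an error bound or constraint qualification, if the steps vanish and the contraction term fades slowly enough.

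## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $F,G:C\times C\to\mathbb R$ be monotone bifunctions. With $S_F:=\{x\in C: F(x,y)\ge0\ \forall y\in C\}$, the hierarchical equilibrium problem is
$$\text{find } \bar x\in S_F \text{ such that } G(\bar x,y)\ge 0\quad\text{for all } y\in S_F. \tag{HEP}$$
Its solution set $S$ is always assumed nonempty.

**Penalization and splitting.** One can avoid computing $S_F$ by giving $F$ a weight $\lambda_k\to\infty$ and alternating the two resolvents with steps $r_k$. This approach comes from Passty [1] and Attouch, Czarnecki and Peypouquet [2], and was adapted to bifunctions in [3, 4]. Its analysis uses the Fitzpatrick gap
$$f_k(x,p):=\sup_{z\in C}\{2\langle p,z-x\rangle+\lambda_kF(z,x)\},\qquad x\in S,\ p\in N_{S_F}(x),$$
through the hypothesis $\sum r_kf_k(x,p)<\infty$; see also [5]. Hypotheses of this type persist in recent work on hierarchical variational inequalities [6, 7], which provides rates and weak convergence of averages. They exclude basic examples. If $C=\mathcal H$ and $F(x,y)=\langle Bx,y-x\rangle$ with $B$ skew-adjoint, then $f_k(x,p)=+\infty$ for every $p\neq0$.

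**Strong convergence.** The usual way to obtain norm convergence is to add a vanishing contraction or Tikhonov term [8, 9]. Marino and Xu [10] did this for hierarchical fixed point problems under a Hölder error bound. Peypouquet, Qu and Staudigl [11] did it for penalty dynamics with a cocoercive lower level, using a Fitzpatrick gap that is small relative to the Tikhonov parameter. An inertial forward-backward counterpart is given in [12]. These works provide sufficient conditions.

**The algorithm.** Mazgouri, Riahi and Théra [13] proposed the scheme
$$\begin{aligned}y_k&=(1-\gamma_k)x_k+\gamma_kx_{k-1},\qquad u_k=J^G_{r_k}(y_k),\qquad z_k=J^{\lambda_kF}_{r_k}(u_k),\\ x_{k+1}&=\alpha_kx_k+\beta_kz_k+\mu_kg(x_k),\end{aligned}\tag{RIPSA}$$
where $x_0,x_1\in C$ and $g:C\to C$ is a $\delta$-contraction, $0\le\delta<1$. Their Theorem 3 asserts strong convergence for monotone $G$ under Fitzpatrick summability and a constraint qualification. Its parameter conditions need correction (Remark 1). We show that the relevant quantities are
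$$\varepsilon_k:=\frac{\mu_k}{\beta_kr_k},\qquad \kappa_k:=\frac{r_k}{\varepsilon_k}=\frac{\beta_kr_k^2}{\mu_k}.$$

**Main contributions.** All results are under the conditions (P1)–(P3) of Section 2.

- Section 3 proves a control lemma in which the comparison point may move and may lie outside $S_F$.
- Section 4 derives a general strong convergence theorem. It applies under an error bound, under the Fitzpatrick condition, and, for slowly decreasing $\varepsilon_k$, to arbitrary problems.
- Section 5 contains the main result, Theorem 2. (RIPSA) converges on all problems with an error bound of modulus $m$ and a locally Lipschitz upper level **if and only if**
$$m(1/\lambda_k)=o(\varepsilon_k)\qquad\text{and}\qquad \kappa_k\to\kappa\in[0,\infty).$$
The limit is identified for each $\kappa$. To our knowledge, this characterization and the selection rule for $\kappa>0$ are new.
- Section 6 treats skew, affine and semialgebraic lower levels.

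## 2 Preliminaries

### 2.1 Assumptions on the bifunctions

Each $\Phi\in\{F,G\}$ vanishes on the diagonal, is monotone, is convex and lower semicontinuous in its second variable, and is upper hemicontinuous in its first. For $x\in C$ put
$$A^\Phi(x):=\{q\in\mathcal H:\Phi(x,y)\ge\langle q,y-x\rangle\ \forall y\in C\},$$
and let $A^\Phi(x)=\emptyset$ outside $C$. We write $\Pi$ for metric projections, $N$ for normal cones and $\mathbb B(x,\rho)$ for closed balls. The following facts are standard [14, 15, 16].

- $A^\Phi$ is maximally monotone and $J_r^\Phi=(I+rA^\Phi)^{-1}:\mathcal H\to C$ is nonexpansive. Moreover $J^F_s(x)\to\Pi_{S_F}(x)$ strongly as $s\to\infty$.
- (Minty's lemma.) For $x\in C$, we have $q\in A^\Phi(x)$ if and only if $\Phi(v,x)\le\langle q,x-v\rangle$ for all $v\in C$. Likewise $S=\{x\in S_F:G(w,x)\le0\ \forall w\in S_F\}$. Hence $S_F$ and $S$ are closed and convex.
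- Each $\Phi(v,\cdot)$ is weakly lower semicontinuous and has a continuous affine minorant.

### 2.2 Selected solutions

The *viscosity solution* $\bar x_0$ is the fixed point of $\Pi_S\circ g$. The *Kuhn–Tucker set* (compare [17]) is
$$Z:=\{(x,p)\in S_F\times\mathcal H:\ p\in N_{S_F}(x),\ -p\in A^G(x)\}.$$
If $(x,p)\in Z$, then $x\in S$. Moreover,
$$Z=\{(x,p)\in S_F\times\mathcal H:\ G(v,x)\le\langle p,v-w\rangle\ \ \forall v\in C,\ \forall w\in S_F\}.\tag{1}$$
The inclusion $\subset$ follows from Minty's lemma. For the converse, take first $v=x$ and then $w=x$. Thus $Z$ is closed and convex.

Let $Z\ne\emptyset$ and $\kappa>0$. For the norm $(\|x\|^2+\kappa\|p\|^2)^{1/2}$, the map $(x,p)\mapsto\Pi_Z(g(x),0)$ is a contraction of $Z$. Its fixed point $(\bar x_\kappa,\bar p_\kappa)$ is characterized by
$$\langle \bar x_\kappa-g(\bar x_\kappa),x-\bar x_\kappa\rangle+\kappa\langle\bar p_\kappa,p-\bar p_\kappa\rangle\ge0\qquad\forall (x,p)\in Z.\tag{2}$$
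For $g\equiv a$, it minimizes $\|x-a\|^2+\kappa\|p\|^2$ over $Z$.

### 2.3 Parameters and auxiliary lemmas

We assume throughout:

- **(P1)** $\alpha_k\ge0$, $\beta_k,\mu_k>0$, $\alpha_k+\beta_k+\mu_k=1$, $\gamma_k\in[0,1]$, and $\tau_k:=\beta_k\gamma_k$ satisfies $\sup\tau_k<1$.
- **(P2)** $r_k>0$ is nonincreasing, and $\lambda_k>0$ is nondecreasing with $\lambda_k\to\infty$.
- **(P3)** $\varepsilon_k$ is nonincreasing, $\varepsilon_k\to0$, and $1/\varepsilon_{k+1}-1/\varepsilon_k\le K\beta_kr_k$ for some $K$.

Condition (P3) allows the Halpern rate $\varepsilon_k\asymp1/\sum_{i\le k}\beta_ir_i$. Its inequality can be written $\varepsilon_k\le(1+K\mu_k)\varepsilon_{k+1}$, so
$$\frac{\kappa_l}{\kappa_k}\le\frac{\varepsilon_k}{\varepsilon_l}\le\exp\Big(K\sum_{i=k}^{l-1}\mu_i\Big)\qquad(k\le l).\tag{3}$$
Consequently $\sum\mu_k=\infty$. Also $\mu_k\le r_1\varepsilon_k\to0$.

We divide the indices into consecutive *blocks* $W_j=\{k_j,\dots,k_{j+1}-1\}$ with $1\le\sum_{k\in W_j}\mu_k\le2$. For a real sequence $e$, let $\Sigma_j(e)$ be the largest sum of $e_k$ over an interval contained in $W_j$, the empty interval included. The first lemma is a block version of a familiar recursion lemma [18].

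**Lemma 1** *Let $0<c\le1$ and $E_{k+1}\le(1-c\mu_k)E_k+e_k$ for $k_J\le k\le n$. Then*
$$E_{n+1}\le E_{k_J}\prod_{k=k_J}^n(1-c\mu_k)+\Big(1+\frac1{1-\exp(-c)}\Big)\sup_{j\ge J}\Sigma_j(e).$$

**Proof.** After iteration, $e_k$ has the coefficient $\prod_{i=k+1}^n(1-c\mu_i)\in[0,1]$, which is nondecreasing in $k$. By Abel summation, block $W_j$ contributes at most $\Sigma_j(e)$ times its largest coefficient. If $n\in W_l$ and $j<l$, that coefficient is at most $\exp(-c(l-j-1))$. ∎

The next lemma removes the inertial term without any regularity of $\gamma_k$.

**Lemma 2** *Let $0<\nu\le1$. There are $\underline\pi>0$ and $\pi_k\in[\underline\pi,1]$ such that, for all large $k$ and every real sequence $(D_k)$, the numbers $\widehat D_k:=\pi_{k-1}D_k+(1-\pi_{k-1})D_{k-1}$ satisfy*
$$\widehat D_{k+1}-(1-\nu\pi_k\mu_k)\widehat D_k=\pi_k\big[D_{k+1}-(1-\tau_k-\nu\mu_k)D_k-\tau_kD_{k-1}\big].$$

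**Proof.** Expansion shows that the identity holds if $\pi_{k-1}=1-\tau_k\pi_k/(1-\nu\pi_k\mu_k)$. Put $\underline\pi=(1-\sup\tau_k)/2$. For large $k$, this formula defines a continuous map of $[\underline\pi,1]$ into itself. Solve the recursion backwards from $\pi_n=1$, and let $n\to\infty$ along a diagonal subsequence. ∎

## 3 A control lemma with moving comparison points

For $\Phi=G$ or $\Phi=\lambda F$, and for $v\in C$, $q\in\mathcal H$, define
$$\Delta_\Phi(v,q):=\sup_{z\in C,\ b\in A^\Phi(z)}\frac{[\langle q-b,z-v\rangle]_+}{1+\|z\|}.$$

**Lemma 3**

1. *If $n\in A^\Phi(v)$, then $\Delta_\Phi(v,q)\le(1+\|v\|)\|q-n\|$.*
2. *If $0<\rho\le1$ and $\Phi(z,v)+\langle q,z-v\rangle\le\eta$ for all $z\in C\cap\mathbb B(v,\rho)$, then $\Delta_\Phi(v,q)\le(1+\|v\|)\eta/\rho$. In particular, $\Delta_\Phi$ is finite.*
3. *If $w\in S_F$, $0<s\le1$ and $\zeta=w+s(v-w)$, then*
$$\Delta_{(\lambda/s)F}(\zeta,q)\le\Delta_{\lambda F}(v,q)+[\langle q,v-w\rangle]_+,\qquad \Delta_G(\zeta,q)\le s\Delta_G(v,q)+(1-s)\Delta_G(w,q).$$

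**Proof.** 1. Monotonicity gives $\langle q-b,z-v\rangle\le\langle q-n,z-v\rangle$, and $\|z-v\|\le(1+\|v\|)(1+\|z\|)$.

2. Let $b\in A^\Phi(z)$ with $z\neq v$. Put $t=\min\{1,\rho/\|z-v\|\}$ and $\tilde z=v+t(z-v)$. We claim that $\Phi(\tilde z,v)\ge t\langle b,v-z\rangle$. For $t=1$ this is the definition of $A^\Phi$. For $t<1$ it follows from
$$0\le t\Phi(\tilde z,z)+(1-t)\Phi(\tilde z,v),\qquad \Phi(\tilde z,z)\le-\Phi(z,\tilde z)\le-(1-t)\langle b,v-z\rangle.$$
Hence $\langle q-b,z-v\rangle\le\eta/t\le(1+\|v\|)(1+\|z\|)\eta/\rho$. Finiteness follows because $\Phi(z,v)\le-\Phi(v,z)$ is bounded above on bounded sets.

3. For $b\in A^F(z)$ we have $\langle b,z-w\rangle\ge0$, so $\langle b,z-\zeta\rangle\ge s\langle b,z-v\rangle$. Also $\langle q,z-\zeta\rangle=\langle q,z-v\rangle+(1-s)\langle q,v-w\rangle$. This gives the first bound. The second is the convexity of $\Delta_G(\cdot,q)$. ∎

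For $(w,v,p)\in S_F\times C\times\mathcal H$ set
$$\Theta_\lambda(w,v,p):=\Delta_{\lambda F}(v,p)+\Delta_G(v,-p)+\Delta_G(w,-p)+[\langle p,v-w\rangle]_+.$$
Along (RIPSA), write
$$a_k:=\frac{y_k-u_k}{r_k}\in A^G(u_k),\qquad n_k:=\frac{u_k-z_k}{r_k}\in\lambda_kA^F(z_k),$$
and $T_k(\zeta):=\langle a_k,u_k-\zeta\rangle+\langle n_k,z_k-\zeta\rangle$. Expanding squares gives, for every $\zeta$,
$$\|z_k-\zeta\|^2=\|y_k-\zeta\|^2-2r_kT_k(\zeta)-r_k^2(\|a_k\|^2+\|n_k\|^2).\tag{4}$$

**Lemma 4** *Let $(w,v,p)\in S_F\times C\times\mathcal H$, $0<\lambda\le\lambda_k$ and $\zeta=w+(\lambda/\lambda_k)(v-w)$. Then*
$$\|z_k-\zeta\|^2\le\|y_k-\zeta\|^2+r_k^2\big(\|p\|^2-\|a_k\|^2-\|n_k-p\|^2\big)+2r_k\Theta_\lambda(w,v,p)(1+\|u_k\|+\|z_k\|).$$

**Proof.** We have
$$-T_k(\zeta)=\langle-p-a_k,u_k-\zeta\rangle+\langle p-n_k,z_k-\zeta\rangle+r_k\langle p,n_k\rangle.$$
Bound the first two terms by Lemma 3(3) and insert the result in (4). ∎

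## 4 Strong convergence of the algorithm

### 4.1 A general theorem

A *test sequence at $x\in S$* is a sequence $(w_k,v_k,p_k)\in S_F\times C\times\mathcal H$ such that $w_k\to x$ and $v_k\to x$ strongly, and
$$\Theta_{\lambda_k}(w_k,v_k,p_k)=o(\varepsilon_k).$$

**Theorem 1**

*(a) If there is a test sequence at $\bar x_0$ with $\kappa_k\|p_k\|^2\to0$, then $x_k\to\bar x_0$ strongly.*

*(b) If $\kappa_k\to\kappa\in(0,\infty)$, $Z\neq\emptyset$, and there is a test sequence at $\bar x_\kappa$ with $p_k\to\bar p_\kappa$, then $x_k\to\bar x_\kappa$ strongly.*

The remainder in the energy estimate below is linear, so it is enough to identify the cluster points of averages. Averaging this linear term is a known device for Halpern's iteration; see Shioji and Takahashi [19].

**Proof.** In case (b) put $(\bar x,\bar p)=(\bar x_\kappa,\bar p_\kappa)$. In case (a) put $\bar x=\bar x_0$, $\bar p=0$ and $\kappa=0$. Let $h=g(\bar x)-\bar x$, and use Lemma 2 with $\nu=1-\delta^2$. Below, $M$ denotes a constant and $(e_k)$ a nonnegative sequence with $\sum_{k\in W_j}e_k\to0$. Both may change from line to line. Any nonnegative $o(\mu_k)$ term is of the form $e_k$.

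**Step 1: The energy inequality.** For $k\in W_j$ define
$$\zeta_k:=w_{k_j}+\frac{\lambda_{k_j}}{\lambda_k}(v_{k_j}-w_{k_j}),\qquad q_k:=p_{k_j},\qquad D_k:=\|x_k-\zeta_k\|^2.$$
Then $\zeta_k\to\bar x$. Within $W_j$, the point $\zeta_k$ moves monotonically along a segment whose length tends to zero. Hence $\sum_{k\in W_j}\|\zeta_{k+1}-\zeta_k\|\to0$. By (3),
$$\kappa_k\|q_k\|^2\to\kappa\|\bar p\|^2,\qquad \beta_kr_k\Theta_{\lambda_{k_j}}(w_{k_j},v_{k_j},p_{k_j})=o(\mu_k).\tag{5}$$

Put $R_k=1+\|x_k-\bar x\|+\|x_{k-1}-\bar x\|$. The point $u=J^G_r(\bar x)$ satisfies $\|u-\bar x\|^2\le-rG(\bar x,u)$, so it stays bounded for $r\le r_1$. Since the resolvents are nonexpansive and $J^{\lambda_kF}_{r_k}(\bar x)=\bar x$, the norms of $y_k,u_k,z_k,g(x_k)$ and $x_{k+1}$ are at most $MR_k$.

Apply $\|P+Q\|^2\le\|P\|^2+2\langle Q,P+Q\rangle$ with
$$P=\alpha_k(x_k-\zeta_k)+\beta_k(z_k-\zeta_k)+\mu_k(g(x_k)-g(\bar x)),\qquad Q=\mu_k(g(\bar x)-\zeta_k).$$
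Since $\zeta_k\to\bar x$, this gives
$$\begin{aligned}\|x_{k+1}-\zeta_k\|^2\le{}&(\alpha_k+\delta^2\mu_k)D_k+\beta_k\|z_k-\zeta_k\|^2-\alpha_k\beta_k\|x_k-z_k\|^2\\&+2\mu_k\langle h,x_{k+1}-\bar x\rangle+e_kR_k.\end{aligned}$$
From $x_{k+1}-z_k=\alpha_k(x_k-z_k)+\mu_k(g(x_k)-z_k)$ we get
$$2\mu_k\langle h,x_{k+1}-z_k\rangle\le\alpha_k\beta_k\|x_k-z_k\|^2+\frac{\mu_k^2}{\beta_k}\|h\|^2+M\mu_k^2R_k,$$
where $\mu_k/\beta_k=r_k\varepsilon_k\to0$.

Now estimate $\|z_k-\zeta_k\|^2$ by Lemma 4 and (5), and use
$$\|y_k-\zeta_k\|^2\le(1-\gamma_k)D_k+\gamma_k\|x_{k-1}-\zeta_k\|^2.$$
Replacing $\|x_{k\pm1}-\zeta_k\|^2$ by $D_{k\pm1}$ costs $e_kR_k$. Thus
$$D_{k+1}\le(1-\tau_k-\nu\mu_k)D_k+\tau_kD_{k-1}+\mu_kV_k+e_kR_k,$$
where
$$V_k:=2\langle h,z_k-\bar x\rangle+\kappa_k\big(\|q_k\|^2-\|a_k\|^2-\|n_k-q_k\|^2\big).$$
With $c=\nu\underline\pi$, Lemma 2 yields, for large $k$,
$$\widehat D_{k+1}\le(1-c\mu_k)\widehat D_k+\pi_k\mu_kV_k+e_kR_k.\tag{6}$$

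**Step 2: Boundedness.** Fix a large $J$ and let $Q_n=\max_{k_J-1\le k\le n}\widehat D_k$. We have $V_k\le MR_k$. Since $D_k\le\widehat D_k/\underline\pi$, we also have $R_k\le M(1+\sqrt{Q_n})$ for $k_J\le k\le n$. Lemma 1 gives $\widehat D_{n+1}\le M(1+\sqrt{Q_n})$, with $M$ independent of $n$. Hence $(Q_n)$ is bounded, and so are $(x_k),(u_k),(z_k)$.

Summing (6) over a block now gives
$$\sum_{k\in W_j}\mu_k\kappa_k(\|a_k\|^2+\|n_k\|^2)\le M.$$
Since $\|u_k-z_k\|^2=r_k\varepsilon_k\kappa_k\|n_k\|^2$, it follows that
$$\sum_{k\in W_j}\mu_k\|u_k-z_k\|^2\to0,\qquad\text{and in case (b)}\quad\sum_{k\in W_j}\mu_k\|a_k\|^2\le M.\tag{7}$$

**Step 3: Cluster points of averages.** Consider intervals $I_j\subset W_j$, along a subsequence, whose masses $\sum_{k\in I_j}\pi_k\mu_k$ are bounded away from zero. Let $\operatorname{av}_j$ be the mean over $I_j$ with weights $\pi_k\mu_k$. By (7), after a further extraction, $\operatorname{av}_jz_k$ and $\operatorname{av}_ju_k$ converge weakly to the same point $x^*\in C$. In case (b) we may also assume $-\operatorname{av}_ja_k\rightharpoonup p^*$. We claim that $x^*\in S$, and that $(x^*,p^*)\in Z$ in case (b).

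Fix $v\in C$ and put $D^v_k=\|x_k-v\|^2$. By (4), convexity, boundedness and Lemma 2,
$$2\pi_k\beta_kr_kT_k(v)\le\widehat D^v_k-\widehat D^v_{k+1}+M\mu_k.$$
Multiply by $\varepsilon_k$, or by $\varepsilon_k/\lambda_k$. Both factors are nonincreasing and tend to zero, so Abel summation over $I_j$ gives
$$\limsup_j\operatorname{av}_jT_k(v)\le0,\qquad\limsup_j\operatorname{av}_j\big(T_k(v)/\lambda_k\big)\le0.\tag{8}$$
We have $T_k(v)\ge G(v,u_k)+\lambda_kF(v,z_k)$, and $G(v,u_k)$ is bounded below. The second part of (8), with convexity and weak lower semicontinuity, gives $F(v,x^*)\le0$. Hence $x^*\in S_F$.

For $w\in S_F$ we have $\langle n_k,z_k-w\rangle\ge0$, and therefore
$$G(v,u_k)\le\langle a_k,u_k-v\rangle\le T_k(w)+\langle a_k,w-v\rangle.$$
Averaging with $v=w$ gives $G(w,x^*)\le0$, so $x^*\in S$. In case (b), averaging with arbitrary $v$ gives $G(v,x^*)\le\langle p^*,v-w\rangle$. So $(x^*,p^*)\in Z$ by (1).

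**Step 4: Conclusion.** Set
$$\ell_k:=\pi_k\mu_k\big[\langle h,z_k-\bar x\rangle+\kappa\langle\bar p,\bar p+a_k\rangle\big].$$
We claim that $\Sigma_j(\ell)\to0$. Otherwise there are $\eta>0$ and intervals $I_j\subset W_j$, along a subsequence, with $\sum_{k\in I_j}\ell_k\ge\eta$. By the Cauchy–Schwarz inequality and (7), their masses are bounded away from zero. The masses are also at most $2$. Step 3 then gives
$$\langle h,x^*-\bar x\rangle+\kappa\langle\bar p,\bar p-p^*\rangle\ge\eta/2,$$
where the second term is absent in case (a). This contradicts $\bar x=\Pi_S(g(\bar x))$ in case (a), and (2) in case (b).

Finally, $\pi_k\mu_kV_k\le2\ell_k+e_k$. In case (a) this follows from (5). In case (b) it follows from $\|\bar p\|^2-\|a_k\|^2\le2\langle\bar p,\bar p+a_k\rangle$, together with $q_k\to\bar p$, $\kappa_k\to\kappa$ and (7). Apply Lemma 1 to (6), and let first $n\to\infty$ and then $J\to\infty$. We obtain $\widehat D_k\to0$, so $x_k\to\bar x$. ∎

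### 4.2 Lower levels with an error bound

A *modulus* is an increasing homeomorphism $m$ of $[0,\infty)$ with $\sup_{t>0}m(2t)/m(t)<\infty$, for instance $m(t)=t^\theta$ with $\theta>0$. The problem is *of type $m$ at $x\in S$* if there are $L>0$ and $\rho\in(0,1]$ such that, with $U=C\cap\mathbb B(x,\rho)$,
$$\operatorname{dist}(z,S_F)\le L\,m(\|b\|)\qquad\forall z\in U,\ \forall b\in A^F(z),\tag{E}$$
$$|G(u,v)-G(u,w)|\le L\|v-w\|\qquad\forall u,v,w\in U.\tag{L}$$
It is *of type $m$* if this holds at every $x\in S$.

**Proposition 1** *Let the problem be of type $m$ at $x\in S$. Then $(x,\bar p)\in Z$ for some $\bar p$. If $m(1/\lambda_k)=o(\varepsilon_k)$, then for every such $\bar p$ there is a test sequence at $x$ with $p_k\to\bar p$.*

**Proof.** **Step 1: A multiplier.** The projection $\Pi_{S_F}$ maps $U$ into $U$. So (L) shows that $x$ minimizes $G(x,\cdot)+L\operatorname{dist}(\cdot,S_F)$ on $U$, and hence on $C$ by convexity. The distance function is continuous, so the subdifferential sum rule provides $\bar p$.

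**Step 2: A regularized primal-dual pair.** Fix $k$. As in the monotone-plus-skew model of [20], the operator
$$\mathcal M(v,p):=\big(\lambda_kA^F(v)-p\big)\times\big(v-(A^G)^{-1}(-p)\big)$$
is maximally monotone, being the sum of a maximally monotone operator and a bounded skew one. For $t>0$ let $(v,p)=(I+t^{-1}\mathcal M)^{-1}(x,\bar p)$. This means
$$n:=p-t(v-x)\in\lambda_kA^F(v),\qquad -p\in A^G(u),\quad\text{where } u:=v+t(p-\bar p).$$
The function $d(t):=(\|v-x\|^2+\|p-\bar p\|^2)^{1/2}$ is continuous. Monotonicity gives $\langle n,v-x\rangle\ge0$ and $\langle\bar p-p,u-x\rangle\ge0$. Adding these and using $\bar p\in N_{S_F}(x)$, we obtain
$$t\,d(t)^2\le\langle\bar p,v-x\rangle\le\|\bar p\|\operatorname{dist}(v,S_F).\tag{9}$$
In particular $t\,d(t)\le\|\bar p\|$. If $d(t)\le\rho$, then $\|n\|\le2\|\bar p\|+\rho$, and (E) gives
$$\operatorname{dist}(v,S_F)\le\eta_k:=L\,m\big((2\|\bar p\|+\rho)/\lambda_k\big)=o(\varepsilon_k).$$
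For large $k$ we have $\|\bar p\|\eta_k<\varepsilon_k\rho^2$. Then (9) excludes $d(t)=\rho$ for all $t\ge\varepsilon_k$. Since $d(t)\to0$ as $t\to\infty$, it follows that $d(\varepsilon_k)<\rho$. Hence
$$d(\varepsilon_k)^2\le\|\bar p\|\eta_k/\varepsilon_k\to0.$$

**Step 3: The test sequence.** Let $v_k,p_k,\tilde u_k,\tilde n_k$ be the points $v,p,u,n$ obtained for $t=\varepsilon_k$, and put $w_k=\Pi_{S_F}(v_k)$. Then $v_k,w_k\to x$, $p_k\to\bar p$, and
$$\|v_k-w_k\|+\|v_k-\tilde u_k\|+\|p_k-\tilde n_k\|=o(\varepsilon_k).$$
By Lemma 3(1), the first and last terms of $\Theta_{\lambda_k}(w_k,v_k,p_k)$ are $o(\varepsilon_k)$.

Let $\zeta\in\{v_k,w_k\}$ and $z\in C\cap\mathbb B(\zeta,\rho/2)$. For large $k$, the points $z,\zeta,\tilde u_k$ lie in $U$. Since $G(z,\tilde u_k)\le\langle p_k,z-\tilde u_k\rangle$, condition (L) gives
$$G(z,\zeta)-\langle p_k,z-\zeta\rangle\le(L+\|p_k\|)\|\zeta-\tilde u_k\|=o(\varepsilon_k).$$
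Lemma 3(2) now bounds the two remaining terms. ∎

### 4.3 Arbitrary lower levels

**Corollary 1** *Let $r_k\to0$. There is a sequence $\omega_k\to0$, depending only on $F,G,g,(r_k),(\lambda_k)$, such that $x_k\to\bar x_0$ strongly whenever $\omega_k=o(\varepsilon_k)$. No error bound or multiplier is required.*

**Proof.** Put $x=\bar x_0$ and $U=C\cap\mathbb B(x,1)$, and fix $\eta>0$. For some $n$,
$$G(x,\cdot)+n\operatorname{dist}(\cdot,S_F)\ge-\eta\quad\text{on }U.$$
Otherwise, weak compactness would produce $w\in S_F$ with $G(x,w)\le-\eta$. The sandwich theorem gives an affine function $c-\langle p,\cdot-x\rangle$ lying below $G(x,\cdot)+\eta$ on $U$ and above $-n\operatorname{dist}(\cdot,S_F)$ on $\mathcal H$. Evaluation at $x$ gives $0\le c\le\eta$. Hence $\langle p,\cdot-x\rangle\le\eta$ on $S_F$, and Lemma 3(2) gives $\Delta_G(x,-p)\le\eta(1+\|x\|)$.

The point $w=\Pi_{S_F}(x+p/\eta)$ satisfies $\|w-x\|^2\le\langle p,w-x\rangle/\eta\le1$. So for some large $s$, the point $v=J_s^F(x+p/\eta)$ satisfies $\|v-x\|\le2$ and $\langle p,v-x\rangle\le2\eta$. Moreover $p-\eta(v-x)\in\eta sA^F(v)$. For large $k$ put $v_k=x+(\eta s/\lambda_k)(v-x)$. Lemma 3 gives
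$$\limsup_k\big(\|v_k-x\|+r_k\|p\|^2+\Theta_{\lambda_k}(x,v_k,p)\big)\le(10+4\|x\|)\eta.$$
A diagonal choice as $\eta\to0$ yields $v_k\to x$ and $p_k$ with
$$\omega_k:=r_k\|p_k\|^2+\Theta_{\lambda_k}(x,v_k,p_k)\to0.$$
Theorem 1(a) applies. ∎

Suitable parameters always exist if $\sum r_k=\infty$. Take $\beta_k=1/2$ and a positive nonincreasing majorant $\bar\omega_k\to0$ of $\omega_k$. Put $\varepsilon_1=\bar\omega_1^{1/2}$ and
$$1/\varepsilon_{k+1}=\min\{1/\varepsilon_k+r_k,\ \bar\omega_{k+1}^{-1/2}\}.$$
Then multiply $(\varepsilon_k)$ by a constant so that $\mu_k\le1/2$.

The next corollary is the counterpart for (RIPSA) of the pointwise Fitzpatrick condition in [11].

**Corollary 2** *Let $(\bar x_0,p)\in Z$ and $f_k=f_k(\bar x_0,p)$. If $f_k+r_k\|p\|^2=o(\varepsilon_k)$, then $x_k\to\bar x_0$ strongly. This holds in particular if $\sum\beta_kr_k(f_k+r_k)<\infty$.*

**Proof.** Since $F(\cdot,\bar x_0)\le0$, we have $\Theta_{\lambda_k}(\bar x_0,\bar x_0,p)\le f_k/2$, and Theorem 1(a) applies. For the last assertion put $t_k=\sum_{i\le k}\beta_ir_i$. By (P3), $1/\varepsilon_k\le1/\varepsilon_1+Kt_k$, so $t_k\to\infty$. As $f_k+r_k$ is nonincreasing, summability gives $t_k(f_k+r_k)\to0$. ∎

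*Remark 1* Conditions (22) of [13, Theorem 3] require $\lim\alpha_k<1$ and $\beta_k,\mu_k\to0$. These are incompatible with $\alpha_k+\beta_k+\mu_k=1$. Dropping the condition on $\alpha_k$ makes the statement false. Indeed, take $C=\mathbb R$, $F=0$, $G(x,y)=x(y-x)$, $g\equiv1$, and
$$r_k=\tfrac12,\qquad \lambda_k=k,\qquad\gamma_k=0,\qquad\mu_k=\tfrac1{k+2},\qquad\beta_k=\mu_k^2.$$
All the other hypotheses hold, with $p=0$. But $x_{k+1}=(1-\mu_k-\mu_k^2/3)x_k+\mu_k$ tends to $1$, whereas $S=\{0\}$. Corollary 2 provides a valid replacement.

## 5 The exact convergence criterion

**Theorem 2** *Assume (P1)–(P3), and let $m$ be a modulus. The following are equivalent.*

1. *For every problem of type $m$ in every Hilbert space, every contraction $g$ and all starting points, $(x_k)$ converges strongly to a solution.*
2. *For every problem of type $m$ in $\mathbb R^2$ or $\mathbb R^3$, every constant $g$ and all starting points, $(x_k)$ converges to some point.*
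3. *$m(1/\lambda_k)=o(\varepsilon_k)$, and $\kappa_k$ has a finite limit $\kappa$.*

*In that case the limit is $\bar x_\kappa$. It equals the viscosity solution for all problems of type $m$ if and only if $\kappa=0$.*

**Proof.** Proposition 1 and Theorem 1 show that 3 implies 1, with limit $\bar x_\kappa$. Clearly 1 implies 2. Assume 2. We denote coordinates by primes and use Lemma 2 with $\nu=1$. In each example $G(x,y)=\langle Ax,y-x\rangle$, where $A$ is affine with skew linear part. So $G$ is monotone and satisfies (L).

**Step 1: $(\kappa_k)$ is bounded.** In $\mathbb R^3$ take a constant $g$ and
$$C=\{x:x'>0,\ x'x'''\ge1\},\qquad Ax=(-x'',x',0),\qquad F(x,y)=|y''|-|x''|.$$
Then $S=S_F=C\cap\{x''=0\}$. Outside $S_F$, all elements of $A^F$ have norm at least $1$, so (E) holds.

By assumption $(x_k)$ is bounded, and hence so is $(u_k)$. Since $u_k\in C$, there is $\eta>0$ with $u_k'\ge2\eta$ for all $k$. Normal vectors to $C$ have zero second coordinate, so $a_k''=u_k'$ and $\|a_k\|\ge2\eta$.

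Take $w=(\eta,0,1/\eta)$ and $p=-Aw=(0,-\eta,0)$. Once $\lambda_k\ge\eta$, we have $p\in\lambda_kA^F(w)$ and so $\Theta_{\lambda_k}(w,w,p)=0$. For $D_k=\|x_k-w\|^2$, Lemma 4 and convexity give
$$D_{k+1}\le(1-\tau_k-\mu_k)D_k+\tau_kD_{k-1}-3\eta^2\mu_k\kappa_k+M\mu_k.$$
Apply Lemma 2 and sum over $W_j$. This bounds $\sum_{k\in W_j}\mu_k\kappa_k$, and hence $\min_{k\in W_j}\kappa_k$, uniformly in $j$. By (3), $\kappa_k$ is uniformly bounded on the blocks $W_{j+1}$. In particular $r_k=\kappa_k\varepsilon_k\to0$.

**Step 2: A planar family.** Take $C=\mathbb R\times[0,\infty)$, $g=0$, $x_0=x_1=0$, and
$$Ax=(-x'',x'-1),\qquad F(x,y)=\varphi(y'')-\varphi(x''),$$
where $\varphi:[0,\infty)\to[0,\infty)$ is convex, continuous and vanishes exactly at $0$. Then
$$S=S_F=\mathbb R\times\{0\},\qquad Z=\{((s,0),(0,q)):q\ge1-s\}.$$
Minimizing $s^2+\kappa q^2$ gives
$$\bar x_\kappa=\Big(\frac{\kappa}{1+\kappa},0\Big)\quad(\kappa\ge0),\qquad \bar p_\kappa=\Big(0,\frac1{1+\kappa}\Big)\quad(\kappa>0).\tag{10}$$
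The algorithm reads
$$z_k'=u_k'=y_k'+r_ku_k'',\qquad u_k''=[y_k''+r_k(1-u_k')]_+,\qquad z_k''=\operatorname{prox}_{r_k\lambda_k\varphi}(u_k''),$$
where the proximal map is taken on $[0,\infty)$.

Suppose that $x_k\to(s,0)$ and that $u_k'\le1$ for large $k$. Then $u_k\to(s,0)$, because $\|u_k-y_k\|\le r_k\|Ay_k\|$. Lemma 2 with $D_k=x_k'$ gives
$$\widehat D_{k+1}-\widehat D_k=\pi_k\mu_k\big[y_k''/\varepsilon_k+\kappa_k(1-u_k')-\widehat D_k\big].$$
Hence, for intervals $I$ with $\min I\to\infty$ and $\sum_{k\in I}\mu_k\le2$,
$$\sum_{k\in I}\pi_k\mu_k\big[y_k''/\varepsilon_k+\kappa_k(1-s)-s\big]\to0.\tag{11}$$

**Step 3: $(\kappa_k)$ converges.** Choose $\varphi(t)=t/\lambda_1$. This problem is of type $m$. If $y_k\in[0,1]\times\{0\}$, then $u_k'=(y_k'+r_k^2)/(1+r_k^2)\in[0,1]$ and $u_k''\le r_k$, so $z_k''=0$. By induction, all $x_k$ lie in $[0,1]\times\{0\}$. They converge to some $(s,0)$, and (11) holds with $y_k''=0$.

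Taking $I=W_j$ shows that $s\ne1$. Put $\kappa=s/(1-s)$ and fix $\eta\in(0,1)$. By (11), the weighted means of $\kappa_i$ over intervals with $\eta\le\sum_{i\in I}\mu_i\le2\eta$ tend to $\kappa$. For large $k$, there is such an interval starting at $k$ and another ending at $k$. By (3), $\kappa_i\le\exp(2K\eta)\kappa_k$ on the first, and $\kappa_k\le\exp(2K\eta)\kappa_i$ on the second. Therefore
$$\exp(-2K\eta)\,\kappa\le\liminf\kappa_k\le\limsup\kappa_k\le\exp(2K\eta)\,\kappa.$$
Letting $\eta\to0$ gives $\kappa_k\to\kappa$. This example and (10) also prove the last sentence of the theorem.

**Step 4: Construction of a lower level.** Put $s=\kappa/(1+\kappa)$ and $\xi=(1-s)/4$. Suppose that $m(1/\lambda_k)\neq o(\varepsilon_k)$. By the doubling property of $m$, there are $\eta>0$ and an infinite set $\Lambda$ with $m(\xi/\lambda_k)\ge\eta\varepsilon_k$ for $k\in\Lambda$.

We shall choose $l_1<l_2<\cdots$ in $\Lambda$ so that $b_i:=\xi/\lambda_{l_i}$ decreases strictly. Put $h_i:=m(b_i)$. Let $\varphi(0)=0$, and let $\varphi$ have slope $b_i$ on $(h_{i+1},h_i)$ and slope $b_1$ on $(h_1,\infty)$. Then $\varphi$ is convex. If $h_{i+1}<z''\le h_i$ and $b\in A^F(z)$, then $\|b\|\ge b_i$, so $z''\le m(\|b\|)$. Thus the problem is of type $m$.

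Let $\varphi_i$ vanish at $0$, have slope $b_i$ on $(0,h_i)$, and have the slopes of $\varphi$ on $(h_i,\infty)$. It depends only on $l_1,\dots,l_i$. Denote its iterates by $x^{(i)}_k$. For this problem $(0,1-s)\in\lambda_kA^F(s,0)$ for large $k$. So $w_k=v_k=(s,0)$, $p_k=(0,1-s)$ is a test sequence, and Theorem 1 gives $x_k^{(i)}\to(s,0)$.

Given $l_1,\dots,l_i$, choose an index $d_i\ge i$ with $\|x^{(i)}_{d_i}-(s,0)\|\le1/i$. Then choose $l_{i+1}$ so large that $b_{i+1}<b_i$ and $d_ih_{i+1}\le1/i$.

The functions $\varphi$ and $\varphi_i$ have the same slopes above $h_{i+1}$. Their proximal points therefore either coincide or both lie in $[0,h_{i+1}]$. By nonexpansiveness, the iterates $x_k$ for $\varphi$ satisfy $\|x_k-x_k^{(i)}\|\le kh_{i+1}$. Hence $x_{d_i}\to(s,0)$, and assumption 2 gives $x_k\to(s,0)$. Then $u_k'\to s<1$ and $\kappa_k(1-s)-s\to0$, so (11) yields
$$\sum_{k\in W_j}\mu_ky_k''/\varepsilon_k\to0.\tag{12}$$

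**Step 5: The contradiction.** For large $k$ we have $u_k''\ge y_k''+2\xi r_k>0$. The right derivative of $\varphi$ at $0$ vanishes, so $z_k''>0$ and $x_{k+1}''>0$. Fix $k_*$ such that these facts, together with $\varepsilon_k\le1$ and $\varepsilon_kr_k\le1$, hold for $k\ge k_*-2$. Let $i$ be so large that $l_i>k_*$ and
$$h:=h_i/2\le\min\{\xi,\ x''_{k_*-1},\ x''_{k_*}\}.$$
We claim that $x_k''\ge h$ for $k_*-1\le k\le l_i$.

Suppose that $k_*\le k<l_i$ and $x_{k-1}'',x_k''\ge h$, so that $y_k''\ge h$. If $z_k''<(1+\varepsilon_kr_k)h$, then $z_k''<h_i$, and the proximal optimality condition gives
$$u_k''\le z_k''+r_k\lambda_kb_i<h+r_k(\varepsilon_kh+\xi)\le y_k''+2\xi r_k.$$
This is impossible. So $z_k''\ge(1+\varepsilon_kr_k)h$, and
$$x_{k+1}''\ge\alpha_kh+\beta_k(1+\varepsilon_kr_k)h=h.$$
This proves the claim.

Let $W_j$ be the block preceding the one that contains $l_i$. For large $i$ and $k\in W_j$, the claim and (3) give
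$$\frac{y_k''}{\varepsilon_k}\ge\frac{h_i}{2\exp(4K)\,\varepsilon_{l_i}}\ge\frac\eta2\exp(-4K).$$
This contradicts (12). Hence $m(1/\lambda_k)=o(\varepsilon_k)$, and 3 holds. ∎

## 6 Comments on particular cases

In this section $G$ satisfies (L) near each solution. This is true, for instance, if $G(x,y)=\langle Ax,y-x\rangle+\psi(y)-\psi(x)$, with $A$ continuous and monotone and $\psi$ continuous and convex on $\mathcal H$.

### 6.1 Skew and affine variational inequalities

Let $C=\mathcal H$ and $F(x,y)=\langle Bx,y-x\rangle$, with $B$ bounded, linear, monotone and of closed range. Then (E) holds with $m(t)=t$. This includes skew-adjoint $B$ with closed range, for which the Fitzpatrick gap is infinite at every nonzero normal vector.

The same modulus works for monotone affine variational inequalities over polyhedra in $\mathbb R^n$, and in particular for matrix games. Indeed, $(A^F)^{-1}$ is then a polyhedral multifunction, so it is locally upper Lipschitz at $0$ by Robinson's theorem [21]. In these cases (RIPSA) converges strongly whenever $\lambda_k\varepsilon_k\to\infty$ and $\kappa_k$ has a finite limit.

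### 6.2 Hölder error bounds

Let $m(t)=t^\theta$, and take
$$\beta_k=\tfrac12,\qquad r_k=k^{-a},\qquad\lambda_k=k^b,\qquad\mu_k=\tfrac12k^{-c},\qquad 0\le a<c\le1,\quad b>0,$$
with arbitrary $\gamma_k\in[0,1]$. Then (P1)–(P3) hold, $\varepsilon_k=k^{a-c}$ and $\kappa_k=k^{c-2a}$. Theorem 2 gives the complete picture.

| Parameters | Behaviour on problems of type $m$ |
|---|---|
| $c<a+\theta b$ and $c<2a$ | strong convergence to $\bar x_0$ |
| $c<a+\theta b$ and $c=2a$ | strong convergence to $\bar x_1$ |
| $c\ge a+\theta b$ or $c>2a$ | divergence on some problem of dimension at most 3 |

The exponent $\theta$ need not be known. The choice
$$\beta_k=\tfrac12,\qquad r_k=\frac1k,\qquad\lambda_k=k,\qquad\mu_k=\frac1{2k\log(k+2)}$$
satisfies (P1)–(P3) with $\varepsilon_k=1/\log(k+2)$. It gives $x_k\to\bar x_0$ for every $\theta>0$.

This choice covers every semialgebraic $F$ in finite dimension. In that case the function
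$$t\mapsto\sup\{\operatorname{dist}(z,S_F):\ \|z-\bar x_0\|\le1,\ b\in A^F(z),\ \|b\|\le t\}$$
is semialgebraic and bounded. It tends to $0$ as $t\downarrow0$, because $A^F$ has closed graph. It is therefore at most $Lt^\theta$ for some $L,\theta>0$, and Proposition 1 and Theorem 1(a) apply at $\bar x_0$.

## 7 Conclusion and perspectives

Under (P1)–(P3), two ratios decide whether (RIPSA) converges on the problems of type $m$: the ratio $m(1/\lambda_k)/\varepsilon_k$ must vanish, and $r_k/\varepsilon_k$ must converge. A positive limit of the second ratio turns the splitting error into a regularization of the multiplier, which changes the selected solution.

The necessity statement concerns the whole class, so an individual problem may converge under weaker conditions. We have not treated convergence rates, nonmonotone sequences $r_k,\lambda_k,\varepsilon_k$, or forward-backward variants.
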